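# On the Complexity of Open-Universe Causal Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

Ibeling and Icard axiomatized the conditional logic of open-universe causal models, showed that its satisfiability problem is NP-complete, and extended it with a causal influence relation. We determine the cost of this extension. Satisfiability is NP-complete for formulas with one influence atom, $\Sigma_2^p$-complete with two, and NEXP-complete with three or more. Time gives a second threshold: the problem is NP-complete over models with three time steps and NEXP-complete with four. Over temporally local models it is NP-complete without either restriction. As a consequence, and with no complexity assumption, every proof system for the general logic needs proofs of length $2^{n^{\Omega(1)}}$. The results rest on a characterization of non-influence by partial assignments.

## 1 Introduction

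Causal knowledge commonly comes in two forms. One records what happens under a particular intervention. The other says that some variable makes no difference to another, whatever else is held fixed. How hard is it to tell whether knowledge of these two kinds is consistent?

For the first kind alone the answer is known. Satisfiability for interventionist conditionals is NP-complete over finite recursive models (Halpern, 2000), and it remains so over computable models with infinitely many variables (Ibeling and Icard, 2019). A conditional constrains only a few entries in the tables of the structural functions, and those entries can be guessed.

The second kind is expressed by denying an *influence* atom $X\rightsquigarrow Y$. With finitely many variables this atom abbreviates an exponentially long disjunction of conditionals. In an open universe no such abbreviation is available, so Ibeling and Icard (2019) make it primitive. They prove that two additional axiom schemas suffice: a conditional witness implies influence, and influence has no cycles. Adding transitivity gives the logic of *local* models, in which each equation reads only the preceding time step. Their complexity result covers only the language without $\rightsquigarrow$.

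The simplicity of these axioms suggests that reasoning about influence should amount to guessing a graph. But consider
$$A=X\wedge Z,\qquad Y=A\wedge\neg Z .$$
There is a directed path from $X$ to $Y$, and yet $X$ does not influence $Y$. The path is broken at its first edge when $Z=0$ and at its second when $Z=1$. A denial of influence thus requires a break in every context, while allowing the place of the break to vary. A model must make exponentially many such choices, and different denials may place competing requirements on them.

We show that this makes satisfiability NEXP-complete, and we locate the point at which it does so. With one influence atom the problem is still in NP, and with two it is $\Sigma_2^p$-complete. Three denials of influence, together with a list of outcomes of interventions, are already NEXP-hard (Thm. 3). If atoms are unrestricted and time is bounded, the jump from NP to NEXP occurs between three and four time steps (Thm. 2). Locality removes the difficulty entirely (Thm. 1). The two logics of influence, which differ only by transitivity, therefore have provably different complexity.

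## 2 Influence in Finite Models

In this section we reduce satisfiability to a finite problem and characterize the absence of influence. All variables take values in $\{0,1\}$, as in the logics of Ibeling and Icard (2019).

### 2.1 Syntax and Semantics

**Definition 1 (Model).** A *model* on a set of variables consists of a time map $t$ into $\mathbb N$ and, for each variable $V$, a function $f_V$ on assignments that depends only on variables $U$ with $t(U)<t(V)$. An *intervention* is a partial assignment; it replaces the equations of the variables in its domain by constants. The *solution* under an intervention is the unique assignment satisfying the resulting equations.

Fix a countably infinite set $\chi$ of variables. The class $\mathcal M$ consists of the models on $\chi$ in which $t$ is computable and the $f_V$ are uniformly computable on computable assignments. Interventions on these models are taken to be computable. In the subclass $\mathcal M_{\mathrm{local}}$, each $f_V$ depends only on variables of time $t(V)-1$. In the subclass $\mathcal M_h$, all times are less than $h$. Satisfiability is over $\mathcal M$ unless another class is named.

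**Definition 2 (Influence).** $X\rightsquigarrow Y$ holds if $X\ne Y$ and there is an intervention, the *context*, under which further setting $X=0$ and setting $X=1$ give different values of $Y$. We call $X$ the *source* and $Y$ the *target* of this atom.

A *conditional* $[\alpha]\beta$ has a finite intervention $\alpha$, written as a conjunction of literals, and a propositional formula $\beta$. It holds if the solution under $\alpha$ satisfies $\beta$. The language $\mathcal L$ consists of Boolean combinations of conditionals, and $\mathcal L^+$ also admits influence atoms. We write $\chi_\varphi$ for the set of variables in $\varphi$.

Every member of $\mathcal M$ has the same solutions, under all computable interventions, as some functional monotone simulation program that always has a solution, and conversely (Ibeling and Icard, 2019, Thm. 1). Our results about $\mathcal M$ therefore hold for those programs too.

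The first lemma passes between $\mathcal M$ and finite models. Part (b) is the construction in the proof of Thm. 3 of Ibeling and Icard (2019).

**Lemma 1.** Let $\mathbf V\subset\chi$ be finite.

(a) For each $M\in\mathcal M$ there is a model $N$ on $\mathbf V$, its *projection*, with the same times and the same true conditionals over $\mathbf V$. Every influence in $N$ is an influence in $M$.

(b) Let $N$ be a model on $\mathbf V$, and let $R$ be a set of pairs $(X,Y)$ from $\mathbf V$ with $t(X)<t(Y)$. There is an $M\in\mathcal M$ with the same times on $\mathbf V$, time $0$ elsewhere, and the same true conditionals over $\mathbf V$, whose influence relation on $\mathbf V$ is that of $N$ together with $R$. Given distinct *guards* $G_{XY}\notin\mathbf V$ for $(X,Y)\in R$, we may also require that $M$ satisfy each
$$\gamma_{XY}:=[G_{XY}\wedge X]Y\ \wedge\ [G_{XY}\wedge\neg X]\neg Y .$$

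*Proof.* (a) Define $f^N_V(u)$ as the value of $V$ in $M$ when the members of $\mathbf V$ earlier than $V$ are set as in $u$. Let $v$ be the solution of $M$ under an intervention $\alpha$ on $\mathbf V$, and let $V\in\mathbf V\setminus\operatorname{dom}\alpha$. Suppose that instead we set the members of $\mathbf V$ earlier than $V$ as in $v$. By induction on time, every variable of $\chi$ earlier than $V$ then takes its value in $v$, and hence so does $V$. Thus $v|_{\mathbf V}$ is the solution of $N$ under $\alpha$. Both claims follow.

(b) Give every variable outside $\mathbf V$ the constant equation $0$. Members of $\mathbf V$ at time $0$ keep their constant equations. The other members follow $N$ when all guards are $0$. When $G_{XY}$ is the only guard equal to $1$, $Y$ copies $X$ and the rest have equation $0$. When several guards are $1$, all have equation $0$. Changing a member of $\mathbf V$ never changes a guard, so the influences on $\mathbf V$ are exactly those arising in these separate cases. ∎

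### 2.2 Shields

Fix a model on a finite set $\mathbf V$. A *point* is a total assignment. For a partial assignment $\sigma$, let $\sigma_{<V}$ be its restriction to variables earlier than $V$, and let $\overline\sigma$ be the point obtained by padding $\sigma$ with zeros. Say that $\sigma$ *settles* $f_V$ if $f_V$ is constant on the points extending $\sigma$. This depends only on $\sigma_{<V}$.

**Definition 3 (Shield).** Let $S\subseteq\mathbf V$. A partial assignment $\sigma$ is *$S$-closed* if its domain is disjoint from $S$ and it settles $f_V$ for every $V\in\operatorname{dom}\sigma$. If also $Y\in\operatorname{dom}\sigma$, it is a *shield* for $Y$ against $S$.

The settled value of $f_V$ need not equal $\sigma(V)$, since $V$ may have been intervened on. In the example of §1, give $Z$ a constant equation. A point then restricts to a shield for $Y$ against $\{X\}$ on $\{Z,Y\}$ when $Z=1$, and on $\{Z,A,Y\}$ when $Z=0$.

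**Lemma 2.**

(a) Let $\sigma$ be $S$-closed and $X\in S$. If $u,v$ are the solutions under $X=0$ and $X=1$ in a common context, then $u$ extends $\sigma$ iff $v$ does.

(b) Let $Y\notin S$. No member of $S$ influences $Y$ iff every point extends a shield for $Y$ against $S$.

*Proof.* (a) Suppose that $u$ extends $\sigma$ and $v$ does not; the other case is symmetric. Take an earliest $V\in\operatorname{dom}\sigma$ at which they differ. It is not $X$ and is not held by the context, so $f_V(u)\ne f_V(v)$. But both points extend $\sigma_{<V}$, which settles $f_V$.

(b) If every point extends a shield, apply (a) to a shield extended by the solution under $X=0$.

For the converse, fix a point $u$ and list the variables as $V_1,\dots,V_n$ in nondecreasing time. Start with $\sigma_0=\varnothing$. Put $\sigma_j=\sigma_{j-1}$ if $V_j\in S$ or $\sigma_{j-1}$ does not settle $f_{V_j}$. Otherwise obtain $\sigma_j$ by adding $V_j=u(V_j)$. Then $\sigma_n$ is $S$-closed, and it remains to show that $Y$ is not omitted.

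Let $C_j$ be the set of assignments to $V_1,\dots,V_j$ extending $\sigma_j$. Call two assignments to these variables *linked* if they solve the first $j$ equations under the two settings of some $X\in S\cap\{V_1,\dots,V_j\}$ in a common context. We claim that the links within $C_j$ connect it. This is trivial for $j=0$.

If $a,a'\in C_{j-1}$ are linked, then so are $(a,e)$ and $(a',e)$ for either bit $e$, by holding $V_j$ at $e$. So each $C_{j-1}\times\{e\}$ is connected. When $V_j$ is omitted we must also join these two halves. If $V_j\in S$, then $(a,0)$ and $(a,1)$ are linked by holding the preceding variables at $a$. Otherwise $f_{V_j}$ is nonconstant on the connected set $C_{j-1}$, so it differs on some linked pair $a,a'$. Leaving $V_j$ to its equation links $(a,f_{V_j}(a))$ with $(a',f_{V_j}(a'))$. This proves the claim.

In the last case the link also shows that a member of $S$ influences $V_j$. Hence $Y$ is not omitted. ∎

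### 2.3 Fitting Problems

A *demand* $(\sigma,V,b)$ requires that $f_V=b$ at all points extending $\sigma$. Given a time map, it is equivalent to $(\sigma_{<V},V,b)$, and we use this form when testing compatibility. Two demands *clash* if they concern the same variable, have different values, and have compatible assignments.

A *row* is a demand $(u,V,b)$ with $u$ a point. It is expressed by one conditional, whose antecedent sets all variables of $\mathbf V\setminus\{V\}$ as in $u$. A *prohibition* $(S,Y)$, with $Y\notin S$, requires that no member of $S$ influence $Y$.

**Definition 4 (Fitting problem).** A *fitting problem* consists of a finite set of variables, a time map, a list of demands, and a list of prohibitions with distinct targets. It is *solvable* if some model with that time map meets them all.

Without prohibitions, a problem is solvable iff no demands clash.

**Lemma 3.** A formula $\varphi\in\mathcal L^+$ is satisfiable iff one can choose a time map on $\chi_\varphi$ with values below $|\chi_\varphi|$, a point $v_\alpha\supseteq\alpha$ for each antecedent $\alpha$, and truth values for the influence atoms, such that:

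1. $\varphi$ is true when each $[\alpha]\beta$ is evaluated at $v_\alpha$;
2. each atom $X\rightsquigarrow Y$ declared true has $t(X)<t(Y)$;
3. the fitting problem is solvable whose rows are $(v_\alpha,V,v_\alpha(V))$ for $V\notin\operatorname{dom}\alpha$, and whose prohibitions are the false atoms with $X\ne Y$, grouped by target.

The same holds over $\mathcal M_h$ if the times are also required to be below $h$. All these satisfiability problems are in NEXP.

*Proof.* Necessity follows from Lem. 1(a), after renumbering the times consecutively. Sufficiency follows from Lem. 1(b), with $R$ the atoms declared true. In nondeterministic exponential time we can guess the tables of all equations and inspect all contexts. ∎

The better upper bounds come from the next two lemmas.

**Lemma 4.** Suppose that $Y$ has maximal time among the targets of a fitting problem, and that all demands on $Y$ are rows. In nondeterministic polynomial time one can replace its prohibition $(S,Y)$ by demands on $Y$ and on earlier variables, so that the original problem is solvable iff some outcome is.

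*Proof.* For each row $(u,Y,b)$, guess $\sigma\subseteq u$ whose domain avoids $S$ and consists of $Y$ and some earlier variables. Guess a bit $b_V$ for each $V\in\operatorname{dom}\sigma$, with $b_Y=b$, and add the demands $(\sigma,V,b_V)$. If the original problem is solvable, the shields of Lem. 2(b), restricted to $Y$ and earlier variables, give a solvable outcome.

Conversely, take a model solving an outcome. Each guessed $\sigma_{<Y}$ is $S$-closed in it. Redefine $f_Y$ to be $1$ exactly at the points extending $\sigma_{<Y}$ for some row of value $1$. The new function is $1$ at those rows and is nowhere larger than the old one, so all original demands hold. By Lem. 2(a), no member of $S$ influences $Y$. No other target is later than $Y$, so the other prohibitions are unaffected. ∎

**Lemma 5.** Solvability of fitting problems with one prohibition $(S,Y)$ is in coNP.

*Proof.* Define the *trace* $u^*\subseteq u$ of a point by recursion on time. It keeps $V$ unless $V\in S$ or $u^*_{<V}$ is compatible with demands on $V$ of both values. Traces are computable in polynomial time. We show that the problem is solvable iff no demands clash and every trace keeps $Y$.

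Suppose a model solves the problem, and let $\rho\subseteq u$ be a shield for $Y$ against $S$. We show $\rho\subseteq u^*$ by induction on time. If $V\in\operatorname{dom}\rho$, then $V\notin S$, and $u^*_{<V}\supseteq\rho_{<V}$ settles $f_V$. It cannot then be compatible with demands of both values, so $V$ is kept.

For the converse, define $f_V(u)$ by the demands wherever one applies. Elsewhere let $f_V(u)=1$ iff $u^*_{<V}$ is compatible with a demand on $V$ of value $1$. This depends only on $u_{<V}$. By induction on time, all points extending $u^*_{<V}$ have the same trace before $V$. So if $u^*$ keeps $V$, it settles $f_V$. Every trace is therefore a shield, and Lem. 2(b) applies. ∎

### 2.4 Relation to Existing Work

The recursion in Lem. 2(b) is a form of three-valued circuit simulation (Eichelberger, 1965), in which an intervention may overwrite any determinate value. Closed assignments also resemble the trap spaces of Boolean networks (Klarner et al., 2015). A trap space additionally requires that each settled value agree with the assigned one. Dropping that requirement is what makes shields an exact test for influence under all interventions.

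## 3 The Complexity of the Logic of Influence

We restrict in turn the reach of the equations, the number of time steps, and the number of atoms. Hardness is under polynomial-time many-one reductions. In every class considered, NP-hardness is immediate from the formulas $[\top]\beta$.

### 3.1 Local Models

Influence is transitive in every binary model of $\mathcal M_{\mathrm{local}}$ (Ibeling and Icard, 2019, Thm. 4). Here it does suffice to guess a graph.

**Theorem 1.** Satisfiability for $\mathcal L^+$ over $\mathcal M_{\mathrm{local}}$ is NP-complete.

*Proof.* Guess a strict partial order $\prec$ on $\chi_\varphi$ and a point $v_\alpha\supseteq\alpha$ for each antecedent. Check that $\varphi$ is true when conditionals are evaluated at these points and $\rightsquigarrow$ is read as $\prec$. Also check that $v_\alpha(V)=v_{\alpha'}(V)$ whenever neither antecedent sets $V$ and the two points agree on the $\prec$-predecessors of $V$.

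If a local model satisfies $\varphi$, take its solutions and its influence relation. In its projection, if $f_V$ depends on $U$, then $U\rightsquigarrow V$, by holding all other variables fixed. So the checks succeed.

Conversely, the second check lets us fit the points $v_\alpha$ by equations that read only $\prec$-predecessors. Choose times increasing along $\prec$, and apply the construction of Lem. 1(b) with $R={\prec}$. As in the completeness proof of Ibeling and Icard, replace each dependence spanning several time steps by a chain of fresh variables, each copying the previous one. The result is local. Interventions on the old variables have the same effects as before, so all conditionals and influences persist. A directed path between members of $\chi_\varphi$ cannot pass through a guard, so it follows $\prec$. By transitivity there are no influences on $\chi_\varphi$ outside $\prec$. ∎

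### 3.2 Bounding Time

Our lower bounds use *dependency quantified Boolean formulas*
$$\Phi=\forall z_1\cdots\forall z_n\ \exists y_1(D_1)\cdots\exists y_m(D_m)\ \theta,\qquad D_j\subseteq\{1,\dots,n\}.$$
Such a formula is true if there are functions $y_j(z)$, each depending only on the $z_a$ with $a\in D_j$, that make $\theta$ true for all $z$. Deciding truth is NEXP-complete (Peterson et al., 2001).

We may take $\theta$ in conjunctive normal form, by naming subformulas with existential variables that depend on all of $z$. Alternatively we may take it in disjunctive normal form. For this, name subformulas with universal variables that belong to no $D_j$, and assert that some name violates its defining equation or the name of $\theta$ is true. With $\theta$ in disjunctive normal form and all $D_j$ empty, the problem is $\Sigma_2^p$-complete (Stockmeyer, 1976; Wrathall, 1976).

**Theorem 2.** Satisfiability for $\mathcal L^+$ over $\mathcal M_h$ is NP-complete for $1\le h\le3$ and NEXP-complete for $h\ge4$. Over $\mathcal M$ it is NEXP-complete.

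*Proof.* Let $h\le3$. Make the guesses of Lem. 3, and remove the targets of time $2$ one by one using Lem. 4. Removing one adds no demands on another. The remaining targets read only variables of time $0$, whose equations are constant. A prohibition $(S,Y)$ then says just that $f_Y$ ignores $S$. So we erase the coordinates in $S$ from the demands on $Y$, and check for clashes. This gives membership in NP. The other upper bounds are in Lem. 3.

For hardness, take $\Phi$ with $\theta$ in conjunctive normal form. Replace each $z_a$ in $\theta$ by a new existential variable with dependency set $\{a\}$, which is *pinned*: its function is required to be $z_a$. We may assume that clauses are nonempty and mention no variable twice. The variables and their intended times are:

| Time | Variables |
|---|---|
| 0 | $Z_1,\dots,Z_n$, and a *switch* $K_C$ for each clause $C$ |
| 1 | $P_1,\dots,P_m$ |
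| 2 | $Y_C$ for each clause $C$ |
| 3 | $W_C^0,W_C^1$ for each clause $C$ |

Let $\kappa_C$ set $K_C$ to $1$ and all other switches to $0$. Reading $P_j$ as $y_j$, let $\lambda_C^e$ be the assignment to the variables of $C$ that gives all its literals truth value $e$. Put
$$\omega_C^e=\kappa_C\cup\lambda_C^e\cup\{Y_C=0\}.$$
Let $\varphi$ be the conjunction of the following, for all indices.

- **(A1)** $U\not\rightsquigarrow P_j$, for every listed $U\ne P_j$ other than the switches and the $Z_a$ with $a\in D_j$.
- **(A2)** $K_C\not\rightsquigarrow Y_C$.
- **(A3)** $Z_a\not\rightsquigarrow W_C^e$.
- **(R1)** If $y_j$ is pinned to $z_a$, the rows $f_{P_j}(\overline{\{Z_a=e\}})=e$.
- **(R2)** At $\overline{\omega_C^e}$, the rows $f_{W_C^e}=1$, $f_{Y_C}=e$, and $f_{P_j}=\lambda_C^1(P_j)$ for $y_j$ in $C$.
- **(R3)** At each point obtained from $\overline{\omega_C^e}$ by flipping one variable of $\operatorname{dom}\omega_C^e$, the row $f_{W_C^e}=0$.

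Suppose $\varphi$ holds in some member of $\mathcal M$, with any time map, and pass to its projection. Take a shield contained in $\overline{\omega_C^e}$ for $W_C^e$ against $\{Z_1,\dots,Z_n\}$. By (R2) and (R3), its domain includes $\operatorname{dom}\omega_C^e$. So the values in (R2) survive any change to the $Z_a$. That is, for every $z$,
$$f_{Y_C}=e\quad\text{and}\quad f_{P_j}=\lambda_C^1(P_j)\ \ (y_j\text{ in }C)\qquad\text{at }\ \overline{z\cup\kappa_C\cup\lambda_C^e}.\tag{1}$$

By (A1), $f_{P_j}$ depends only on the switches and the $Z_a$ with $a\in D_j$. Put $y_j(z)=f_{P_j}(\overline z)$. These functions have the required dependencies, and they respect the pinning by (R1).

Suppose they falsify a clause $C$ at $z$. Take a shield $\rho\subseteq\overline z$ for $Y_C$ against $\{K_C\}$. Both $\overline z$ and $\overline{z\cup\kappa_C}$ extend $\rho$. For $y_j$ in $C$, the values of $f_{P_j}$ at these points are $\lambda_C^0(P_j)$ and $\lambda_C^1(P_j)$, so $P_j\notin\operatorname{dom}\rho$. The points in (1) therefore extend $\rho$ for both values of $e$. Then $\rho$ does not settle $f_{Y_C}$, a contradiction. So $\Phi$ is true.

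Conversely, let $y_1,\dots,y_m$ witness $\Phi$. Use the intended times and these equations:

- Variables of time $0$ have equation $0$.
- $f_{P_j}=\lambda_C^1(P_j)$ if the switches are as in $\kappa_C$ for a clause $C$ mentioning $y_j$. Otherwise $f_{P_j}=y_j(z)$.
- $f_{Y_C}=0$ if a switch other than $K_C$ is $1$. Otherwise select the first literal of $C$ that is true under $y(z)$, and return its truth value under the $P_j$.
- $f_{W_C^e}$ is $1$ exactly at the points extending $\omega_C^e$.

The rows and (A1) hold. Each $\omega_C^e$ is $\{Z_1,\dots,Z_n\}$-closed, so Lem. 2(a) gives (A3).

For (A2), consider any point. If another switch $K$ is $1$, its restriction to $\{K,Y_C\}$ is a shield. Otherwise restrict it to the $Z_a$, the other switches, the variable $P_j$ of the selected literal, and $Y_C$. This is a shield, because $f_{P_j}=y_j(z)=\lambda_C^1(P_j)$ for both values of $K_C$. By Lem. 1(b), $\varphi$ is satisfiable in $\mathcal M_4$. ∎

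### 3.3 Bounding the Number of Atoms

The preceding reduction uses new atoms for every clause. To manage with a fixed number, we let one model contain many smaller models, indexed by selector variables. A single atom can then constrain all of them.

**Definition 5 (System).** Fix $k\ge2$, a set $\Pi=\{0,\dots,2^\ell-1\}$ with $\ell\ge2$, and a linearly ordered finite set of variables, the *body*, ending in $Y_1,\dots,Y_k$. A *system* assigns to each *page* $s\in\Pi^k$ a model $\{f_V^s\}$ on the body, with times given by this order.

An *$i$-line* is a set of pages $\{(p,q,0,\dots,0):q\in\Pi\}$, where $p\in\Pi^{i-1}$. For a line $L$, a partial assignment $\sigma$ to the body is *$L$-closed* if, for each $V\in\operatorname{dom}\sigma$, the value $f_V^s(w)$ is the same for all $s\in L$ and all points $w\supseteq\sigma$.

The system is *protected on* an $i$-line $L$ if every point extends an $L$-closed assignment whose domain contains $Y_i$. It is *protected* if this holds for every $i\le k$ and every $i$-line.

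**Lemma 6.** Given a list of rows on specified pages, one can construct in polynomial time a conjunction of conditionals and $k$ negated influence atoms that is satisfiable iff some protected system meets the rows.

*Proof.* List the variables
$$X_1,\dots,X_k,\quad\text{the }\ell\text{ bits of }s_k,\ \dots,\ \text{the }\ell\text{ bits of }s_1,\quad\text{the body},$$
and write points as $(x,s,w)$. Take the conjunction of:

- $\gamma_{UV}$, with a fresh guard, for each consecutive pair $U,V$ in the list;
- the row $f_V(0,s,w)=b$ for each given row $f_V^s(w)=b$;
- the rows $f_B(\overline{\{X_i=e\}})=e$, for each bit $B$ of $s_i$ and $e=0,1$;
- $X_i\not\rightsquigarrow Y_i$ for $i=1,\dots,k$.

Suppose this holds in a model, and project to the listed variables. By the formulas $\gamma_{UV}$, time increases strictly along the list. So $f_V^s(w):=f_V(0,s,w)$ defines a system meeting the rows.

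Let $L$ be an $i$-line, let $s$ be its page with $s_i=0$, and let $w$ be a point of the body. Take a shield $\rho\subseteq(0,s,w)$ for $Y_i$ against $\{X_i\}$. Every variable preceding a bit $B$ of $s_i$ is $0$ at this point. Flipping $X_i$ therefore flips $f_B$, so $B\notin\operatorname{dom}\rho$. Thus $\rho$ is compatible with every page of $L$, and its restriction to the body is $L$-closed. The system is protected.

Conversely, take a protected system meeting the rows. Put $f_{X_i}=0$. For a bit $B$ of $s_i$, put $f_B=x_i$ if $s_j=0$ for all $j>i$, and $f_B=0$ otherwise. On the body put $f_V(x,s,w)=f_V^s(w)$, except that $f_{Y_i}=0$ whenever $x_j=1$ for some $j<i$. All rows hold.

Given $i$ and a point $(x,s,w)$, we describe the domain of a shield for $Y_i$ against $\{X_i\}$.

1. If $x_j=1$ for some $j<i$, use $\{X_j,Y_i\}$.
2. Otherwise, if $s_j\ne0$ for some $j>i$, use all variables up to $Y_i$ except $X_i$. Among these, only the bits of $s_i$ read $X_i$, and their equations are settled to $0$.
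3. Otherwise $s$ lies on an $i$-line $L$. Take an $L$-closed $\sigma\subseteq w$ whose domain contains $Y_i$, and discard the variables after $Y_i$. Use $\operatorname{dom}\sigma$, together with $X_j$ and the bits of $s_j$ for all $j\ne i$. For $j<i$, the equations of these bits are settled because $x_j=0$. For $j>i$, they read only variables in the chosen set. The equations in $\operatorname{dom}\sigma$ are settled by $L$-closure, since the exception does not apply to $Y_1,\dots,Y_i$.

So $X_i\not\rightsquigarrow Y_i$. Finally apply Lem. 1(b) with $R$ the consecutive pairs, none of which is $(X_i,Y_i)$. ∎

Protection on a $k$-line lets a few rows enforce a whole demand. Let $(\sigma,V,b)$ be a demand on the body, with $V\ne Y_k$ and $\operatorname{dom}\sigma$ earlier than $V$. Let $L=\{(p,q):q\in\Pi\}$ be a $k$-line. The *encoding* of the demand at page $(p,0)$ consists of the rows
$$f_U^{(p,1)}(\overline\sigma)=0,\qquad f_U^{(p,2)}(\overline\sigma)=1\qquad(U\text{ earlier than }V,\ U\notin\operatorname{dom}\sigma),\tag{2}$$
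$$f_V^{(p,1)}(\overline\sigma)=b,\qquad f_{Y_k}^{(p,1)}(\overline\sigma)=1,\qquad f_{Y_k}^{(p,1)}\big(\overline{\sigma\cup\{V=1\}}\big)=0.\tag{3}$$

**Lemma 7.**

(a) If a system meets the encoding and is protected on $L$, then page $(p,0)$ meets the demand.

(b) Suppose equations for the variables other than $Y_k$ are given on page $(p,0)$. Suppose they meet the demand, and that $f_U^{(p,0)}$ is a constant function for each $U\in\operatorname{dom}\sigma$. Then they extend to equations on all of $L$ that meet the encoding and are protected on $L$.

*Proof.* (a) Take an $L$-closed $\rho\subseteq\overline\sigma$ whose domain contains $Y_k$. The last two rows of (3) give $V\in\operatorname{dom}\rho$, and (2) gives $\rho_{<V}\subseteq\sigma$. Hence $f_V^s(w)$ is constant over $s\in L$ and $w\supseteq\sigma$. Its value is $b$ by (3).

(b) On each page $(p,q)$ with $q\ne0$, copy from $(p,0)$ the equations of $\operatorname{dom}\sigma\cup\{V\}$. On these pages give every other variable except $Y_k$ the constant equation $1$ if $q=2$, and $0$ otherwise. On all of $L$, let $f_{Y_k}$ be $1$ exactly at the points extending $\sigma\cup\{V=0\}$. The rows hold.

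If $w$ extends $\sigma$, its restriction to $\operatorname{dom}\sigma\cup\{V,Y_k\}$ is $L$-closed. If $w$ disagrees with $\sigma$ at $U$, its restriction to $\{U,Y_k\}$ is $L$-closed. ∎

The extension in (b) specifies only $Y_k$ and pages whose last coordinate is nonzero. It therefore does not affect protection on $i$-lines with $i<k$.

We can now prove the main theorem. In the reduction, the first atom tests the matrix of $\Phi$, the second forces a choice of witnessing functions, and the third enforces demands.

**Theorem 3.** Satisfiability for formulas of $\mathcal L^+$ with at most $k$ influence atoms is

- NP-complete for $k\le1$;
- $\Sigma_2^p$-complete for $k=2$;
- NEXP-complete for $k\ge3$.

The upper bounds hold even if $k$ counts only distinct targets. For $k\ge2$, the lower bounds hold for conjunctions of negated atoms and conditionals whose consequents are literals.

*Proof.* Make the guesses of Lem. 3. If there is a prohibition, remove one with a latest target by Lem. 4. For $k\le1$ it remains to check for clashes. For $k=2$ at most one prohibition remains, and Lem. 5 applies. With Lem. 3, this gives the upper bounds.

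For the lower bounds let $k\in\{2,3\}$. Take $\Phi$ with $\theta$ a nonempty disjunction of terms $\theta_r$. When $k=2$, assume that all $D_j$ are empty. By Lem. 6, it suffices to give rows that some protected system meets iff $\Phi$ is true.

*The rows.* The body consists, in order, of the $Z_a$, two variables $P_j^0,P_j^1$ for each $j$, a variable $T_r$ for each term, and $Y_1,\dots,Y_k$. Write $\langle p\rangle$ and $\langle p,q\rangle$ for pages padded with zero coordinates. Let $L_0$ be the unique $1$-line. For $1\le j\le m$, let $L_j$ be the $2$-line $\{\langle j,q\rangle:q\in\Pi\}$, which meets $L_0$ in $\langle j\rangle$.

Place each of the following *test demands* on its own page $\langle p\rangle$ with $p>m$.

- **(T1)** $(\varnothing,V,0)$, for $V$ any $P_j^b$ or $T_r$.
- **(T2)** $(\{Z_a=e\},T_r,1)$, whenever $z_a=e$ falsifies a literal of $\theta_r$.
- **(T3)** $(\{P_j^b=1\},T_r,1)$, whenever $y_j=b$ falsifies a literal of $\theta_r$.
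- **(T4)** $(\{\text{all }P_j^b=0,\ \text{all }T_r=e\},Y_1,e)$, for $e=0,1$.

For each $j$, place each of the following *choice demands* on its own page $\langle j,q\rangle$ with $q\ne0$.

- **(C1)** $(\varnothing,Z_a,e)$, for $a\notin D_j$ and $e=0,1$.
- **(C2)** $(\varnothing,P_j^b,1)$, for $b=0,1$.
- **(C3)** $(\{P_j^0=P_j^1=e\},Y_2,e)$, for $e=0,1$.

Choose the least $\ell\ge2$ that provides these pages. If $k=3$, take the encodings of all the demands. If $k=2$, take the encodings of the test demands, and replace each choice demand $(\sigma,V,b)$ by the row $(\overline\sigma,V,b)$ on its page. Distinct encodings use disjoint $k$-lines, and there are polynomially many rows.

*From a protected system to witnesses.* By Lem. 7(a), all encoded demands hold. Fix $j$ and an assignment $d$ to the $Z_a$ with $a\in D_j$. Take an $L_j$-closed $\rho\subseteq\overline d$ whose domain contains $Y_2$. By (C1), its domain omits each $Z_a$ with $a\notin D_j$. By (C3), it cannot omit both $P_j^0$ and $P_j^1$.

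Choose $b$ with $P_j^b\in\operatorname{dom}\rho$, and put $y_j(z)=b$ for all $z$ extending $d$. Every such $\overline z$ extends $\rho$. By (C2) and closure,
$$f^{\langle j\rangle}_{P_j^b}(\overline z)=1\qquad\text{for }b=y_j(z).\tag{4}$$
When $k=2$ we have $d=\varnothing$, and this argument uses each choice demand only at the row that was retained.

Now fix $z$, and take an $L_0$-closed $\rho\subseteq\overline z$ whose domain contains $Y_1$. By (T1) and (4), its domain omits $P_j^{y_j(z)}$ for every $j$. Suppose that $\theta_r$ is false under $z$ and $y(z)$. If a universal literal is false, a demand (T2) on $T_r$ is compatible with $\rho$. If an existential literal is false, a demand (T3) on $T_r$ is compatible with $\rho$. In either case (T1) shows that $T_r\notin\operatorname{dom}\rho$.

If all terms were false, both demands (T4) would be compatible with $\rho$, contradicting closure at $Y_1$. So some term is true for each $z$, and $\Phi$ is true.

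*From witnesses to a protected system.* Let $y_1,\dots,y_m$ witness $\Phi$, and let $r(z)$ index the first true term at $z$. Call $P_j^{1-y_j(z)}$ *unchosen* at $z$. Define equations as follows, where $z$ is the value of the $Z_a$.

- On page $\langle j\rangle$, the equation of $P_j^b$ is $1$ iff $y_j(z)=b$.
- On the page of a demand $(\sigma,T_r,1)$ from (T2) or (T3), the equation of $T_r$ is $1$ exactly at the points extending $\sigma$.
- On all of $L_0$, the equation of $Y_1$ is $0$ if some unchosen variable is $1$, and otherwise copies $T_{r(z)}$.
- On $L_j\setminus\{\langle j\rangle\}$, both $P_j^0$ and $P_j^1$ have constant equation $1$.
- On the page of a demand $(\varnothing,Z_a,1)$, the variable $Z_a$ has constant equation $1$.
- On all of $L_j$, the equation of $Y_2$ copies $P_j^{y_j(z)}$.

Let all other equations be $0$. Each demand $(\sigma,V,b)$ now holds on its page, and the members of $\operatorname{dom}\sigma$ have constant equations there. On the $k$-line of each encoded demand, use the extension of Lem. 7(b). All rows are then met, and those lines are protected.

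Consider $L_j$ and a point $w$ with universal part $z$. Restrict $w$ to
$$\{Z_a:a\in D_j\}\cup\{P_j^{y_j(z)},Y_2\}.$$
These $Z_a$ have equation $0$ throughout $L_j$, and their values determine $y_j(z)$. Given those values, the equation of $P_j^{y_j(z)}$ is $1$ throughout $L_j$, and $Y_2$ copies this variable. So the restriction is $L_j$-closed.

Next consider $L_0$. Restrict $w$ to all the $Z_a$ and all variables unchosen at $z$. This is $L_0$-closed, since their equations are $0$ throughout $L_0$ at this $z$. If an unchosen variable is $1$ in $w$, we may add $Y_1$, whose equation is then $0$.

Otherwise all unchosen variables are $0$. Since $\theta_{r(z)}$ is true, each demand (T2) on $T_{r(z)}$ disagrees with $z$, and each demand (T3) on it sets an unchosen variable to $1$. The equation of $T_{r(z)}$ is therefore $0$ throughout $L_0$ on the restriction. So we may add $T_{r(z)}$, and then $Y_1$.

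On every remaining $i$-line the equation of $Y_i$ is constantly $0$. The system is therefore protected. ∎

### 3.4 Length of Proofs

Since $\mathsf{NP}\ne\mathsf{NEXP}$, no polynomial-time translation from $\mathcal L^+$ to $\mathcal L$ preserves satisfiability, even with auxiliary variables. Nor can the general problem be reduced in polynomial time to the local one.

There is a corresponding bound on derivations. By a *proof system* we mean a sound and complete one whose proofs can be checked in polynomial time (Cook and Reckhow, 1979). An example is the system $\mathsf{AX}^+$ of Ibeling and Icard (2019), with its propositional reasoning written out in a standard Hilbert calculus.

**Proposition 1.** There is an $\varepsilon>0$ such that, in every proof system for the validities of $\mathcal L^+$, infinitely many validities $\psi$ with three influence atoms require proofs longer than $2^{|\psi|^\varepsilon}$.

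*Proof.* Let $E$ be the set of strings $x$ that code, possibly with padding, a nondeterministic machine accepting $x$ within $2^{2|x|}$ steps. Then $E\in\mathsf{NEXP}$. Its complement is not in $\mathsf{NTIME}(2^n)$, since a machine for it would err on a sufficiently long code of itself.

By Thm. 3, we can compute in polynomial time a formula $\psi_x$ with three influence atoms that is valid iff $x\notin E$. Choose $c$ with $|\psi_x|\le|x|^c$ for long $x$, and put $\varepsilon=1/(2c)$. If the proposition failed for some system, guessing and checking a proof would put the complement of $E$ in $\mathsf{NTIME}(2^{O(\sqrt n)})$, a contradiction. ∎

### 3.5 Relation to Existing Work

The closest results are the NP bounds of Halpern (2000) and Ibeling and Icard (2019, Prop. 3), the latter being the case $k=0$ of Thm. 3. The models in our reductions need only the variables occurring in the formula. Our lower bounds therefore also hold for finite recursive models, once influence is written as an atom.

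Galles and Pearl (1997) and Bonet (2001) study axioms for causal irrelevance, a version of non-influence for sets of variables. Eiter and Lukasiewicz (2002) determine the complexity of checking irrelevance in a given model. In our problem the equations are unknown.

Exponential complexity is known for probabilistic causal languages with a summation operator (van der Zander et al., 2023). With summation and linear arithmetic, satisfiability is NEXP-complete at the counterfactual level (Dörfler et al., 2025), and at the interventional level when a graph is prescribed (Bläser et al., 2025). The last paper also fixes a causal order by means of a control variable, much as our formulas $\gamma_{UV}$ do. Thm. 3 reaches NEXP in a deterministic language with no arithmetic or variable-binding operator. Its only statements about more than one intervention are three denials of influence.

## 4 Conclusion

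We have determined the complexity of both logics of causal influence introduced by Ibeling and Icard. Validity is coNP-complete over local models and coNEXP-complete in general. The higher complexity is reached with three influence atoms, or with four time steps. It arises because a denial of influence may be met by a different shield in each context.

Two intermediate cases remain open. Equations in local models look back one time step, while those in the proof of Thm. 2 look back three; we do not know the complexity when they may look back two. Also, Thm. 3 classifies formulas by their number of targets, and one may ask for the corresponding classification by sources.
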